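\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}

\begin{document}

\title{Sum First, Sample Last: A Short Convergence Proof for Federated Learning with Heterogeneous Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In differentially private federated learning (DPFL), clients with different privacy budgets add different amounts of noise, so the server may benefit from selecting them unevenly. Ma \emph{et al.} justified such biased selection by a convergence bound for smooth, strongly convex losses. We give a short, self-contained proof of this bound. Each iteration is viewed as a gradient step on one nonnegative loss. A telescoping sum then controls the final model for every sequence of selected clients, and the selection probabilities are substituted at the end. No auxiliary convergence result or inductive ansatz is needed. No term of the bound gets worse, and the coefficient of the bias term drops from $3L/(2\mu)$ to the optimal $L/\mu$. The proof also avoids an invalid step in the original argument, and it extends to clients that retire when their budgets run out.
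\end{abstract}

\section{Introduction}

Federated learning (FL) lets clients train a common model while their data stay local. The gradients they upload can still reveal private information, and therefore differentially private federated learning (DPFL) perturbs each upload with random noise. When privacy budgets differ, some uploads are much noisier than others. The parameter server (PS) can favor the less noisy clients, at the price of pulling the model toward their data.

Ma \emph{et al.}~\cite{ma} quantified this trade-off. Their main result \cite[Theorem~5]{ma} bounds the final loss for arbitrary selection probabilities, and their selection algorithm minimizes that bound. The proof follows Li \emph{et al.}~\cite{li} and Cho \emph{et al.}~\cite{cho}. It quotes a one-step inequality from \cite{li}, estimates three error terms separately, and solves the resulting recursion by an ansatz whose constant is a maximum of two expressions. However, one of the three terms can take either sign, and the estimate applied to it is valid for only one of them (see Sec.~\ref{sec:discussion}).

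These complications come from measuring local losses relative to their values at the global optimum. We measure each local loss relative to its own minimum. The only term that depends on the current loss then has a fixed sign, and for the theorem as printed it can be discarded. The tools are classical: the cancellation used by Loizou \emph{et al.}~\cite{loizou} for stochastic gradient descent (SGD), and the weights of Lacoste-Julien \emph{et al.}~\cite{lacoste}.

Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~5]{ma} by one telescoping sum (Lemma~\ref{lem:sum}) and one substitution (Appendix~\ref{app:main}). The proof covers both noise mechanisms and both meanings that \cite{ma} gives to the minimum selection skew.
\item The same lines yield a smaller bound, whose bias coefficient is optimal.
\item Since Lemma~\ref{lem:sum} assumes nothing about selection, we can also treat client retirement, which is part of the protocol in \cite{ma} but is not modeled in its proof.
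\end{itemize}

Sec.~\ref{sec:prelim} fixes the setting. Sec.~\ref{sec:conv} presents the framework and its analysis. Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:conclusion} concludes.

\section{Preliminary and Problem Statement}
\label{sec:prelim}

This section recalls the two noise mechanisms and the learning problem.

\subsection{Preliminary of Differential Privacy}

Suppose that client $n$ holds $D_n$ samples and spreads a privacy budget $(\epsilon_n,\delta_n)$ over $T_n$ uploads. At learning rate $\eta_t$, it adds a vector $\mathbf{Z}_n^t\in\mathbb{R}^d$ with independent centered coordinates. In \cite{ma}, the Gaussian mechanism (GM) uses standard deviation $b_G$ and the Laplace mechanism (LM) uses scale $b_L$, where
\[
b_G=\frac{2c_2\eta_t\Xi_G\sqrt{T_n\ln(1/\delta_n)}}{D_n\epsilon_n},\qquad
b_L=\frac{2\eta_t\Xi_LT_n}{D_n\epsilon_n}.
\]
For us, $c_2$, $\Xi_G$ and $\Xi_L$ are only calibration constants, and no bound on the gradients is used. The second moments are $db_G^2$ and $2db_L^2$, that is,
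\begin{equation}
\E\|\mathbf{Z}_n^t\|^2=\eta_t^2\Lambda T_n^z\Phi_n,
\label{eq:noise}
\end{equation}
with
\[
(\Lambda,z,\Phi_n)=
\begin{cases}
\big(4\Xi_G^2dc_2^2,\ 1,\ \frac{\ln(1/\delta_n)}{D_n^2\epsilon_n^2}\big), & \text{GM},\\[3pt]
\big(8d\Xi_L^2,\ 2,\ \frac{1}{D_n^2\epsilon_n^2}\big), & \text{LM}.
\end{cases}
\]

\subsection{Problem Statement}

There are $N$ clients with local losses $F_n:\mathbb{R}^d\to\mathbb{R}$ and minimum values $F_n^*$. The global loss $F=\frac1N\sum_nF_n$ has minimizer $\w^*$ and minimum value $F^*$. The non-IID degree of client $n$ is $\Gamma_n=F_n(\w^*)-F_n^*$.

Training lasts $T$ iterations with $K$ uploads each. A \emph{strategy} is a list of nonnegative integers $T_1,\dots,T_N$ with sum $KT$, and its selection probabilities are $p_n=T_n/(KT)$. The problem is to bound the expected excess global loss of the final model for every strategy.

\section{Convergence Analysis with Heterogeneous Privacy}
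\label{sec:conv}

We first describe the training process and then derive its convergence. Appendix~\ref{app:notation} collects the main symbols.

\subsection{DPFL Framework}

Starting from a fixed model $\w^0$, iteration $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item The PS picks a list $\mathcal{S}_t$ of $K$ clients and sends them $\w^{t-1}$. If a client is listed several times, each occurrence counts as a separate upload.
\item Each $n\in\mathcal{S}_t$ returns $\hat{\g}_n^t=\eta_t(\nabla F_n(\w^{t-1})+\mathbf{e}_n^t)+\mathbf{Z}_n^t$, where $\mathbf{e}_n^t$ is the error of its stochastic gradient.
\item The PS sets $\w^t=\w^{t-1}-\frac1K\sum_{n\in\mathcal{S}_t}\hat{\g}_n^t$.
\end{enumerate}

\noindent{\bf Remarks.} We call the selection \emph{stationary} if, given the past, the expected number of occurrences of client $n$ in $\mathcal{S}_t$ is $Kp_n$. This is the model analyzed in \cite[Sec.~III-A and Appendix~B]{ma}. The $K$ choices within an iteration need not be independent.

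\subsection{Convergence Analysis of DPFL}

We work under the assumptions of \cite{ma}, with $0<\mu\le L$.

\begin{assumption}[Smoothness]
\label{as:smooth}
For all $n,\mathbf{v},\w$, we have $F_n(\mathbf{v})\le F_n(\w)+\langle\nabla F_n(\w),\mathbf{v}-\w\rangle+\frac L2\|\mathbf{v}-\w\|^2$.
\end{assumption}

\begin{assumption}[Strong convexity]
\label{as:convex}
For all $n,\mathbf{v},\w$, we have $F_n(\mathbf{v})\ge F_n(\w)+\langle\nabla F_n(\w),\mathbf{v}-\w\rangle+\frac\mu2\|\mathbf{v}-\w\|^2$.
\end{assumption}

\begin{assumption}[Noise]
\label{as:noise}
Given the past and $\mathcal{S}_t$, the vectors $\mathbf{e}_n^t$ and $\mathbf{Z}_n^t$ of iteration $t$ are centered and pairwise uncorrelated, and they satisfy $\E\|\mathbf{e}_n^t\|^2\le\sigma^2$ and \eqref{eq:noise}.\footnote{Centering and the absence of correlation between uploads are used implicitly in the estimate of $A_1$ in \cite[Appendix~B]{ma}. If the two noises within one upload are allowed to be correlated, then $V_t$ and $V$ below at most double, and \eqref{eq:ma} still follows from \eqref{eq:ours}.}
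\end{assumption}

\begin{definition}[Selection skew \cite{cho,ma}]
Let
\[
H(\w)=\sum_np_n[F_n(\w)-F_n^*],\quad U(\w)=F(\w)-\frac1N\sum_nF_n^*.
\]
The selection skew is $H(\w)/U(\w)$, defined where $U(\w)>0$. Its \emph{joint minimum} is its infimum over all models and all strategies. Its \emph{fixed-strategy minimum} is its infimum over models only.
\end{definition}

In \cite{ma}, $\rho_{min}$ is defined as the joint minimum, while the remark that uniform selection gives $\rho_{min}=1$ refers to the fixed-strategy minimum. We let $\rho_{min}$ be either one, and write
\[
\Gamma=\sum_np_n\Gamma_n,\quad h=\frac{\rho_{min}}{N}\sum_n\Gamma_n,\quad V=\frac1K\sum_np_nv_n,
\]
where $v_n=\sigma^2+\Lambda T_n^z\Phi_n$. Since $H(\w)\ge\rho_{min}U(\w)\ge\rho_{min}U(\w^*)=h$, we have
\begin{equation}
0\le h\le H(\w)\ \text{ for all }\w,\qquad h\le H(\w^*)=\Gamma.
\label{eq:floor}
\end{equation}

The clients actually selected in iteration $t$ define a loss and a noise level,
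\[
\ell_t(\w)=\frac1K\sum_{n\in\mathcal{S}_t}[F_n(\w)-F_n^*],\qquad V_t=\frac1{K^2}\sum_{n\in\mathcal{S}_t}v_n.
\]
The function $\ell_t$ is nonnegative, $L$-smooth and $\mu$-strongly convex. Throughout, $\eta_t=\frac{2}{\mu(t+\gamma)}$ with $\gamma=\frac{8L}{\mu}$, and
\[
\Delta_t=\E\|\w^t-\w^*\|^2,\qquad a_t=(t+\gamma)(t+\gamma-1).
\]

\begin{lemma}[Arbitrary Selection]
\label{lem:sum}
Under Assumptions~\ref{as:smooth}--\ref{as:noise}, however the lists $\mathcal{S}_t$ are chosen,
\begin{equation}
a_T\Delta_T\le a_0\Delta_0+\frac4\mu\sum_{t=1}^T(t+\gamma-1)R_t+\frac4{\mu^2}\sum_{t=1}^T\E V_t,
\label{eq:sum}
\end{equation}
where $R_t=\E[\ell_t(\w^*)-(1-L\eta_t)\ell_t(\w^{t-1})]$.
\end{lemma}

\begin{proof}
Write $\w=\w^{t-1}$ and $\g=\nabla\ell_t(\w)$. Smoothness and strong convexity give, respectively,
\begin{gather*}
0\le\ell_t(\w-\g/L)\le\ell_t(\w)-\|\g\|^2/(2L),\\
2\langle\g,\w^*-\w\rangle\le2\ell_t(\w^*)-2\ell_t(\w)-\mu\|\w-\w^*\|^2.
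\end{gather*}
The model $\w^t$ equals $\w-\eta_t\g$ plus a conditionally centered noise with second moment at most $\eta_t^2V_t$. Expanding the square and inserting the two inequalities, we get
\begin{align*}
\Delta_t&\le\Delta_{t-1}+\E\big[2\eta_t\langle\g,\w^*-\w\rangle+\eta_t^2\|\g\|^2+\eta_t^2V_t\big]\\
&\le(1-\mu\eta_t)\Delta_{t-1}+2\eta_tR_t+\eta_t^2\E V_t.
\end{align*}
All terms are finite because $\ell_t$ grows at most quadratically. Multiply by $a_t$ and sum over $t$, using $a_t(1-\mu\eta_t)=a_{t-1}$ and $a_t\eta_t^2\le4/\mu^2$.
\end{proof}

\begin{theorem}[Convergence of DPFL]
\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:noise} and stationary selection, for every strategy and either meaning of $\rho_{min}$,
\begin{align}
\E F(\w^T)-F^*\le{}&\frac{L\gamma^2\|\w^0-\w^*\|^2}{2(\gamma+T)^2}+\frac{2L(V+2Lh)}{\mu^2(\gamma+T)}\notag\\
&+\frac L\mu(\Gamma-h).
\label{eq:ours}
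\end{align}
In particular, the bound of \cite[Theorem~5]{ma} holds:
\begin{align}
&\E F(\w^T)-F^*\le\frac{L\gamma\|\w^0-\w^*\|^2}{2(\gamma+T)}+\frac{4L\sigma^2}{\mu^2K(\gamma+T)}\notag\\
&\quad+\frac{4L^2\sum_nT_n\Gamma_n}{\mu^2KT(\gamma+T)}+\frac{3L}{2\mu}\sum_n\Big(\frac{T_n}{KT}-\frac{\rho_{min}}N\Big)\Gamma_n\notag\\
&\quad+\frac{4L\Lambda\sum_nT_n^{z+1}\Phi_n}{\mu^2K^2T(\gamma+T)}.
\label{eq:ma}
\end{align}
\end{theorem}

Theorem~\ref{thm:main} follows by substituting $\E\ell_t(\w^*)=\Gamma$, $\E\ell_t(\w^{t-1})\ge h$ and $\E V_t=V$ into \eqref{eq:sum}. Appendix~\ref{app:main} writes out the substitution. The argument offers two insights.
\begin{itemize}
\item The theorem as printed does not need selection skew. For the joint minimum, apply \eqref{eq:floor} to the strategy $T_1=KT$ at the minimizer of $F_1$. This gives $h=0$, so it suffices to drop $\ell_t(\w^{t-1})\ge0$ from $R_t$. The third term of \eqref{eq:ma} is then superfluous.
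\item For the stronger fixed-strategy version, the skew only supplies a lower bound on $H$. Any number $h$ satisfying \eqref{eq:floor} can be used in \eqref{eq:ours}, including $h=\min H$.
\end{itemize}

\subsection{Discussion}
\label{sec:discussion}

The following points are not needed for Theorem~\ref{thm:main}. They describe its limits and its relation to the original proof.

\noindent{\bf Optimality of the Bias Coefficient.} Let $d=1$, $F_1(w)=\frac\mu2(w-1)^2$, and $F_n(w)=\frac L2\big(w+\frac{\mu}{(N-1)L}\big)^2$ for $n\ge2$, so that $w^*=0$. Take $T_1=KT$, $w^0=1$ and no noise ($\sigma=0$, $\epsilon_1\to\infty$). Then $w^t=1$ for all $t$, $h=0$ and $\Gamma=\mu/2$. The excess loss is $\frac{\mu+(N-1)L}{2N}$ for every $T$, which tends to $\frac L\mu\Gamma$ as $N\to\infty$. Hence the coefficient $L/\mu$ in \eqref{eq:ours} cannot be lowered.

\noindent{\bf Comparison with the Original Proof.} The one-step estimate derived in Lemma~\ref{lem:sum} is a regrouping of the one that \cite{ma} quotes from \cite{li}. The grouping in \cite[Appendix~B]{ma} isolates the term
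\[
A_3=2\eta_t(1-L\eta_t)\,\E[\ell_t(\w^*)-\ell_t(\w^{t-1})]
\]
and bounds it by $\frac32\eta_t(\Gamma-h)$, using $L\eta_t\le\frac14$. This replacement of $2(1-L\eta_t)$ by $\frac32$ requires the expectation to be nonpositive, which can fail under biased selection. In the example above, $A_3=2\eta_t(1-L\eta_t)\Gamma>\frac32\eta_t\Gamma$. Our proof never forms this term, and it shows that the theorem is nevertheless correct.

\noindent{\bf Client Retirement.} The protocol of \cite{ma} removes client $n$ after $T_n$ uploads, so its selection need not be stationary. To make this rule precise for every strategy, we draw the $KT$ clients one at a time, $K$ per iteration. Each draw is among the clients with unused uploads, with probabilities proportional to $p_n$. We call this \emph{selection with retirement}.

\begin{proposition}
\label{prop:retire}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold. Under selection with retirement, \eqref{eq:ma} holds when $\rho_{min}$ is the joint minimum. It can fail when $\rho_{min}$ is the fixed-strategy minimum.
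\end{proposition}

The first claim is another substitution into \eqref{eq:sum}, and the second follows from a quadratic example. Both are proved in Appendix~\ref{app:retire}.

\section{Related Work}
\label{sec:related}

We review analyses of client selection and then the sources of our tools.

\subsection{Federated Learning with Biased Client Selection}

Li \emph{et al.}~\cite{li} proved an $O(1/T)$ rate for federated averaging on non-IID data under unbiased selection. Cho \emph{et al.}~\cite{cho} introduced selection skew to handle biased selection, and Ma \emph{et al.}~\cite{ma} combined it with heterogeneous privacy noise. The bound \eqref{eq:ma} is due to Ma \emph{et al.}, and we know of no other proof of it.

Rodio \emph{et al.}~\cite{rodio} studied correlated availability by proving convergence for the biased objective and then comparing that objective with the true one. Xu \emph{et al.}~\cite{xu} analyzed privacy-aware selection with clipping and local steps under bounded gradients. These works treat richer algorithms and obtain different bounds. In contrast, we address only the one-step framework of \cite{ma}, and we need neither bounded gradients nor the minimizer of the biased objective.

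\subsection{Stochastic and Online Gradient Descent}

The closest argument to ours is that of Loizou \emph{et al.}~\cite[Corollary~3.3]{loizou}. For unbiased SGD with a constant step, they reached a neighborhood of squared radius $2\Gamma/\mu$ by measuring each loss from its own minimum. The underlying inequality $\|\nabla\ell\|^2\le2L\ell$ for nonnegative smooth $\ell$ is standard \cite{srebro,garrigos}. Lacoste-Julien \emph{et al.}~\cite{lacoste} used quadratic telescoping weights for the step $2/(\mu(t+1))$, and our $a_t$ is a shift of theirs. Summing over an arbitrary sequence of losses before using their distribution is the usual order in online learning \cite{zinkevich}. Our contribution is to observe that these tools give the whole of \eqref{eq:ma} directly, together with the refinements in Sec.~\ref{sec:conv}.

\section{Conclusion}
\label{sec:conclusion}

The convergence bound for DPFL with biased client selection follows from one expansion of a square and one telescoping sum. The selection probabilities enter only through three expectations at the end. This argument gives the optimal bias coefficient and also applies when clients retire. Whether an equally short proof can accommodate several local steps and gradient clipping is left for future work.

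\appendices

\section{Notation List}
\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$T_n$, $p_n$ & planned uploads of client $n$, and $T_n/(KT)$\\
$\ell_t$, $V_t$ & loss and noise level of the list $\mathcal{S}_t$\\
$H$, $V$ & their means under stationary selection\\
$\Gamma$, $h$ & $H(\w^*)$, and a lower bound on $H$\\
$\Delta_t$ & $\E\|\w^t-\w^*\|^2$\\
$a_t$ & the weight $(t+\gamma)(t+\gamma-1)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Stationary selection and \eqref{eq:floor} give $\E V_t=V$, $\E\ell_t(\w^*)=\Gamma$ and $\E\ell_t(\w^{t-1})=\E H(\w^{t-1})\ge h$. As $L\eta_t\le1$, it follows that $R_t\le(\Gamma-h)+L\eta_th$. Insert this into \eqref{eq:sum}. Since $\sum_{t=1}^T(t+\gamma-1)=(a_T-a_0)/2\le a_T/2$ and $(t+\gamma-1)\eta_t\le2/\mu$, we obtain
\[
\Delta_T\le\frac{a_0}{a_T}\Delta_0+\frac{4T}{\mu^2a_T}(V+2Lh)+\frac2\mu(\Gamma-h).
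\]
Here $a_0/a_T\le\gamma^2/(\gamma+T)^2$ and $T/a_T\le1/(\gamma+T)$. Smoothness at $\w^*$ gives $\E F(\w^T)-F^*\le\frac L2\Delta_T$, which proves \eqref{eq:ours}.

In our notation, the right-hand side of \eqref{eq:ma} is
\begin{equation}
\frac{L\gamma\Delta_0}{2(\gamma+T)}+\frac{4L(V+L\Gamma)}{\mu^2(\gamma+T)}+\frac{3L}{2\mu}(\Gamma-h).
\label{eq:compact}
\end{equation}
This dominates \eqref{eq:ours} term by term, because $h\le\Gamma$.
\end{proof}

\section{Proof of Proposition~\ref{prop:retire}}
\label{app:retire}

\begin{proof}
\emph{Joint minimum.} Here $h=0$. Let $M=KT$, and let $\pi_{n,j}\in\{1,\dots,M\}$ be the position of the $j$-th draw of client $n$. Until it retires, client $n$ is chosen at each draw with conditional probability at least $p_n$, so $\E\pi_{n,j}\le jM/T_n$. For $T_n\ge2$, summing gives $\sum_j\E\pi_{n,j}\le M(T_n+1)/2\le\frac34MT_n$. For $T_n=1$,
\[
\E[\pi_{n,1}-1]=\sum_{i=1}^{M-1}\Pr(\pi_{n,1}>i)\le\sum_{i=1}^{M-1}e^{-i/M}\le(1-e^{-1})M.
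\]
Thus $\sum_j\E[\pi_{n,j}-1]\le\frac34MT_n$ for every $n$.

A draw at position $\pi$ belongs to an iteration $t$ with $t-1\le(\pi-1)/K$. Since $R_t\le\E\ell_t(\w^*)$,
\begin{align*}
\sum_{t=1}^T(t+\gamma-1)R_t&\le\frac1K\sum_n\Gamma_nT_n\Big(\frac34T+\gamma\Big)\\
&=\Gamma T\Big(\frac34T+\gamma\Big)\le\frac34a_T\Gamma,
\end{align*}
where the last step uses $\gamma\ge\frac32$. Every client is drawn exactly $T_n$ times, so $\sum_tV_t=TV$. Lemma~\ref{lem:sum} now gives
\[
\Delta_T\le\frac{a_0}{a_T}\Delta_0+\frac{4V}{\mu^2(\gamma+T)}+\frac{3\Gamma}\mu.
\]
Hence $\frac L2\Delta_T$ is at most \eqref{eq:compact}.

\emph{Fixed-strategy minimum.} Take $K=d=L=\mu=1$, $N=T=2m$, $\sigma=0$ and $w^0=0$, with privacy budgets so large that $V\le1$. The first $m$ clients have loss $\frac12(w+1)^2$, with $T_1=m$ and $T_2=\dots=T_m=0$. The other $m$ clients have loss $\frac12(w-1)^2$ and $T_n=1$. Then $H=U=F=\frac12(w^2+1)$, so $h=\Gamma=\frac12$ and \eqref{eq:compact} is at most $6/(T+8)$.

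Let $x_t\in\{-1,1\}$ minimize the loss of the client drawn at time $t$. Then $\E w^t=(1-\eta_t)\E w^{t-1}+\eta_t\E x_t$. Multiplying by $a_t$, summing, and using $\sum_tx_t=0$, we get $a_T\E w^T=2\E\sum_ttx_t$. Moreover, $\sum_ttx_t=2Q-m^2$, where $Q$ counts the pairs $s<t$ with $x_s=-1$ and $x_t=1$.

While client $1$ and a given client $n>m$ are both active, their odds are $m:1$. So the $j$-th draw of client $1$ precedes the draw of $n$ with probability $q^j$, where $q=m/(m+1)$. Therefore $\E Q=m\sum_{j=1}^mq^j=m^2(1-q^m)$, and
\[
\E w^T=\frac{2m^2(1-2q^m)}{a_T}\longrightarrow\frac12-\frac1e>0\qquad(m\to\infty).
\]
Thus $\E F(w^T)-F^*\ge\frac12(\E w^T)^2$ stays bounded away from zero, and \eqref{eq:ma} fails for large $m$.
\end{proof}

\end{document}
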